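# The SlotSplitter: Rounding Constrained Rankings with Shared Attention via Vector Balancing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommender systems often enforce diversity, freshness and fairness by solving a linear program (LP) over randomized rankings. The constraints then hold on average, but a user sees one ranking, which can miss them badly. We determine the error incurred in passing to a single ranking when all metrics share one vector of attention scores, of range $\Delta$. For every norm, the worst-case error is $\Delta$ times the corresponding vector balancing constant, up to a factor between $1/2$ and $9$.

With the recent solution of the Komlós problem, this gives a bound independent of the numbers of items and constraints. If the coefficients lie in $[-1,1]$ and each item occurs in at most $t$ constraints, some ranking attains the LP value and misses each constraint by at most $68\Delta\sqrt t$. The same error bound holds for every outcome of a lottery that preserves all expected exposures. With another absolute constant, polynomially many arithmetic operations suffice. For $m$ constraints with coefficients in $[-1,1]$, DCG attention and more than $m$ items, the worst-case error is $\Theta(\sqrt m/\log^2 m)$. With two attention vectors, the guarantee for lotteries fails.

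## KEYWORDS

ranking, exposure constraints, discrepancy, dependent rounding

## 1 INTRODUCTION

A recommender system has to serve more than one interest. Besides maximizing engagement, it may owe a share of the user's attention to new content, to each genre, or to each group of providers. Singh and Joachims [20] express such requirements as linear constraints on exposure and optimize over distributions on rankings. Zhernov et al. [23] assume that all metrics share one attention model. Their NodeHopper solver uses this assumption to solve the LP within the time allowed for a live request.

The LP returns a lottery, so its constraints hold only in expectation. The problem that [23] starts from asks for one ranking that meets them. It is set aside there because its search space has size $n!$ and because it can be infeasible when the LP is not. This leaves open how close the ranking actually shown can come to the LP solution. With $m$ constraints and coefficients in $[-1,1]$, the sparsity of basic solutions gives an error of at most $2m\Delta$, where $\Delta$ is the range of the attention scores. That says little once every genre, region and provider has its own constraint.

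We show that the shared attention model also settles this question. Under it, rounding to a ranking is no harder, up to a constant factor, than choosing signs for a list of vectors so that their sum is small. The main idea is to preserve each item's expected exposure while allowing its position probabilities to change. Any method that preserves those probabilities, as the Birkhoff–von Neumann decomposition does, can be forced into an error linear in $n$ by a single constraint.

### 1.1 Contributions

Except for the last claim of item 4, all results assume one shared attention vector.

1. We give an algorithm, the *SlotSplitter*, that reduces the rounding of rankings to vector balancing in an arbitrary norm (Theorem 3.4). Its worst-case error is optimal within a factor of 18 (Proposition 4.1).
2. We deduce that some ranking attains the LP value and misses each constraint by at most $68\rho\Delta$, where $\rho$ is the largest Euclidean norm of an item's coefficients. Error $O(\rho\Delta)$ is achieved deterministically with polynomially many real arithmetic operations (Corollary 3.5).
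3. For coefficients in $[-1,1]$, we give an approximation scheme for the original problem. It loses nothing in the objective, misses each constraint by at most $\epsilon\Delta$, and is fixed-parameter tractable in $m$ and $1/\epsilon$ (Theorem 3.8).
4. For the same coefficients and $n>m$, we find the order of the worst-case error under DCG, linear and slowly decaying power-law attention (Theorem 4.2). We also show that the guarantee for lotteries fails with two attention vectors (Proposition 4.3).

### 1.2 Related work

Earlier work falls into three groups.

**Exposure constraints in expectation:** Both [20] and [23] sample from a decomposition of a doubly stochastic matrix. Kletti et al. [15] work with exposure vectors directly and write each as a mixture of at most $n$ rankings. Biega et al. [4] balance attention over a sequence of rankings. These methods control averages.

**Constraints on the ranking that is shown:** Celis et al. [5] and Gorantla et al. [11] constrain how many members of a group appear near the top. Mehrotra and Vishnoi [19] allow multiplicative slack and also treat position-weighted constraints. Closest to our setting are Devanur and Gopi [7], who compute deterministic rankings for two scores with common position weights, at the price of a slight change in those weights. We know of no earlier error bound for overlapping exposure constraints that is independent of both $n$ and $m$.

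**Discrepancy and dependent rounding:** We use the balancing theorems of Spencer [21] and of Guo, Fang and Lu [12, 13] as black boxes. Discrepancy rounding has been extended to matroid-type constraints [2, 3, 10], where the goal is an integer point. That is not enough here. For attention scores $(2,1,0)$, the vector $(1,1,1)$ is an integer expected exposure, but no ranking produces it.

Our algorithm borrows three techniques: rounding one binary digit at a time [17], pairing variables to preserve their sum [1, 8, 22], and recursive splitting as in multicolour discrepancy [9]. The new step is the pooled exchange of Lemma 3.3. It lets us split by attention value with no repair afterwards, so the errors form a geometric series.

## 2 FORMULATION OF THE ROUNDING PROBLEM

We use the model of [23], in which $n\ge2$ items are placed in $n$ slots.

### 2.1 Problem description

**Rankings:** A ranking is a permutation matrix $R$, with $R_{ij}=1$ when item $i$ occupies slot $j$.

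**Attention scores:** Slot $j$ receives attention $a_j$, where $a_1\ge\dots\ge a_n$ and $\Delta=a_1-a_n$. The vector $Ra$ lists the exposures of the items.

**Metrics:** The objective is $c\in\mathbb R^n$. The constraint matrix $M\in\mathbb R^{m\times n}$ consists of equality rows $M_{eq}$ and inequality rows $M_{neq}$.

**Notation:** $M_i$ is the $i$-th column of $M$, and $P_i$ is the $i$-th row of an $n\times n$ matrix $P$. Both refer to item $i$. We write $e_i$ for the $i$-th unit vector.

**2.1.1 Mathematical formulation.** The constrained ranking problem is

$$\max_R\ c^\top Ra\quad\text{subject to}\quad M_{eq}Ra=\theta_{eq},\quad M_{neq}Ra\ge\theta_{neq}.\tag{1}$$

**2.1.2 Probabilistic relaxation.** The LP replaces $R$ by a doubly stochastic matrix $P$:

$$\max_P\ c^\top Pa\quad\text{subject to}\quad M_{eq}Pa=\theta_{eq},\quad M_{neq}Pa\ge\theta_{neq}.\tag{2}$$

Given $P$, we seek a random ranking $R$ with $\mathbb E[Ra]=Pa$ whose *error* $M(Ra-Pa)$ is small for every outcome. If $P$ is feasible, such a lottery meets all constraints in expectation. Each outcome misses each constraint by at most the maximum norm of its error.

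## 3 ROUNDING ALGORITHM FOR CONSTRAINED RANKING

We first describe the problem to which rounding will be reduced.

### 3.1 Vector balancing problem

**Definition 3.1. Balancing constant:** Fix a norm $\|\cdot\|$ on $\mathbb R^m$ and a nonempty compact convex set $U=-U\subset\mathbb R^m$. Let

$$\beta_k=\max_{v_1,\dots,v_k\in U}\ \min_{\sigma\in\{-1,1\}^k}\Big\|\sum_{l}\sigma_lv_l\Big\|,\qquad \beta=\beta_{\lfloor n/2\rfloor}.$$

Since $0\in U$, the sequence $\beta_k$ is nondecreasing. Also $\|v\|\le\beta_1$ for all $v\in U$.

The applications use three known results, all for the maximum norm. The reduction itself uses none of them.

* **(B1)** If $U$ is the Euclidean unit ball, then $\beta_k\le3\sqrt{2\pi}$ for all $k$ and $m$ [12, Theorem 1.1]. An elementary proof with the constant 36 appears in [14].
* **(B2)** For the same $U$, a deterministic algorithm finds a signed sum of norm at most an absolute constant $C_0$, using polynomially many unit-cost real operations [13].
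* **(B3)** If $U=[-1,1]^m$ and $k\le m$, then $\beta_k=O\big(\sqrt{k\ln(em/k)}\big)$ [21].

### 3.2 SlotSplitter algorithm: Theoretical foundations

The algorithm confines each item to a shrinking set of slots.

**Definition 3.2. Cells:** A cell structure for a doubly stochastic matrix $P$ is a family of pairs $(I,J)$, called cells, with the following properties. The sets $I$ partition the items, the sets $J$ partition the slots, and $P_{ij}=0$ unless $i$ and $j$ belong to the same cell. This forces $|I|=|J|$. The *width* of a cell is $\max_{j\in J}a_j-\min_{j\in J}a_j$.

Every $P$ has the structure consisting of one cell of width $\Delta$.

In a cell of positive width, let $T$ be the set of *high* slots, whose attention exceeds the midpoint of the cell's range. Let $B=J\setminus T$ be the *low* slots. Both sets are nonempty, and each spans at most half the width. For $i\in I$, put $p_i=\sum_{j\in T}P_{ij}$. Then

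$$\sum_{i\in I}p_i=|T|.\tag{3}$$

Once every $p_i$ is 0 or 1, the cell falls into two cells. The next lemma provides the move that gets us there.

**LEMMA 3.3 (Pooled exchange).** *Let $i\ne j$ be items in a cell of positive width at most $w$. Let $s,s'>0$ satisfy*

$$s'\le p_i\le1-s,\qquad s\le p_j\le1-s'.\tag{4}$$

*There are doubly stochastic matrices $P^1$ and $P^0$, with the same cells as $P$ and differing from $P$ only in rows $i$ and $j$, such that:*

1. *The pair $(p_i,p_j)$ becomes $(p_i+s,\ p_j-s)$ in $P^1$ and $(p_i-s',\ p_j+s')$ in $P^0$.*
2. *For some $q\in(0,1)$ and $0<d\le(s+s')w$,*

$$P^\xi a-Pa=(\xi-q)\,d\,(e_i-e_j)\qquad\text{for }\xi\in\{0,1\}.\tag{5}$$

PROOF. Write $P_i=p_i\mu_i+(1-p_i)\nu_i$, where $\mu_i$ and $\nu_i$ are probability row vectors supported on $T$ and $B$. Do the same for $j$. Define

$$F_i=s'\mu_i+s\nu_i,\qquad F_j=s\mu_j+s'\nu_j,$$
$$H=s'\mu_i+s\mu_j,\qquad L=s\nu_i+s'\nu_j.$$

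By (4), we have $F_i\le P_i$ and $F_j\le P_j$ entrywise. All four vectors have total mass $s+s'$, and $F_i+F_j=H+L$.

Subtract $F_i$ from row $i$ and $F_j$ from row $j$. To obtain $P^1$, add $H$ to row $i$ and $L$ to row $j$. To obtain $P^0$, add $L$ to row $i$ and $H$ to row $j$. Both matrices are nonnegative, have the row and column sums of $P$, and respect the cells. Since $H$ is supported on $T$ and $L$ on $B$, claim 1 follows.

In $P^1$ the exposure of item $i$ rises by $\alpha$, and in $P^0$ it falls by $\gamma$, where

$$\alpha=(H-F_i)a=s(\mu_j-\nu_i)a,\qquad\gamma=(F_i-L)a=s'(\mu_i-\nu_j)a.$$

Every high slot has more attention than every low slot. Hence $0<\alpha\le sw$ and $0<\gamma\le s'w$. The exposure of item $j$ changes by the opposite amount, because the sum of the two rows is unchanged. Taking $d=\alpha+\gamma$ and $q=\gamma/d$ proves claim 2. $\square$

Choosing $P^1$ with probability $q$ preserves the expected exposures, but in general not the expected matrix. For example, let item $i$ be split evenly between attention values 3 and 1, and item $j$ between 2 and 0. With $s=s'=1/2$, item $i$ ends up high with probability $3/4$, although $p_i=1/2$.

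**THEOREM 3.4.** *Let the columns of $M$ lie in $U$. Let $P$ be doubly stochastic, with a cell structure whose widths are at most $\Delta$. Algorithm 1 returns a random ranking $R$ that keeps every item in its initial cell and satisfies*

$$\mathbb E[Ra]=Pa,\qquad\|M(Ra-Pa)\|\le9\beta\Delta\ \text{ for every outcome}.$$

PROOF. See Section 3.4. $\square$

**COROLLARY 3.5.** *Let $P$ be optimal for (2), and let $\rho=\max_i\|M_i\|_2$.*

1. *There is a lottery with $\mathbb E[Ra]=Pa$ whose outcomes all miss each constraint by at most $68\rho\Delta$. At least one outcome has $c^\top Ra\ge c^\top Pa$.*
2. *Given $P$, a ranking with $c^\top Ra\ge c^\top Pa$ that misses each constraint by at most $9C_0\rho\Delta$ can be found deterministically with polynomially many real operations.*

PROOF. Let $U$ be the Euclidean ball of radius $\rho$ and apply (B1), noting that $27\sqrt{2\pi}<68$. The objective has mean $c^\top Pa$, so some outcome reaches this value. Part 2 is proved in Sections 3.3.1 and 3.3.4. $\square$

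If the coefficients lie in $[-1,1]$ and each item occurs in at most $t$ constraints, then $\rho\le\sqrt t$. In the genre parity model of [23], for instance, a movie with $g$ genres occurs in at most $2g$ constraints. The error bound then depends on the number of genres per movie, however many genres the catalogue has.

### 3.3 SlotSplitter algorithm: Implementation

Let $K=\lceil\log_2(10n)\rceil$ and $\eta_0=2^{-K}$, so that $n\eta_0\le1/10$. Algorithm 1 uses three subroutines.

**BALANCE.** This subroutine makes many biased binary choices at once. It is the digit-by-digit method of [17], and Appendix A proves the following guarantee.

**LEMMA 3.6.** *Let $k\le n/2$, $v_1,\dots,v_k\in\lambda U$ with $\lambda>0$, and $q\in[0,1]^k$. There is a random $\xi\in\{0,1\}^k$ with $\mathbb E\xi=q$ such that every outcome satisfies $\|\sum_l(\xi_l-q_l)v_l\|\le1.05\,\lambda\beta_k$.*

**LAYER.** The input is a set of disjoint pairs $(i,j)$, each with amounts $s,s'$. We compute $d$ and $q$ for each pair by Lemma 3.3 and call BALANCE on the vectors $d(M_i-M_j)$. We then apply outcome $\xi$ to each pair. The exchanges act on different rows, so they do not interfere.

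**ALIGN.** The input is two items of one cell for which $p_i$ and $p_j$ have nonzero remainders $r_i$ and $r_j$ modulo $\eta_0$. We call LAYER on this single pair with

$$s=\min(\eta_0-r_i,\ r_j),\qquad s'=\min(r_i,\ \eta_0-r_j).\tag{6}$$

**Algorithm 1** SlotSplitter

```
function SLOTSPLITTER(P, cells, a, M)
  while the largest cell width w is positive do        ▷ one round
    mark the cells of width > w/2 as active
    compute T, B and p in every active cell
    while an active cell has two items whose p is
          not a multiple of η0 do
      ALIGN these two items
    end while
    for η = η0, 2η0, 4η0, ..., 1/2 do
      in each active cell, pair the items with p/η odd
      call LAYER once on all these pairs, with s = s' = η
    end for
    replace each active cell (I, J) by
      ({i in I : p_i = 1}, T) and ({i in I : p_i = 0}, B)
  end while
  return any ranking that keeps each item in its cell
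end function
```

**3.3.1 Removing the randomness.** By (5), a layer changes the objective by $\sum(\xi-q)d(c_i-c_j)$, which is an affine function of $\xi$. BALANCE moves from $q$ to $\xi$ through random steps that have two outcomes and mean zero. At each step, we can therefore take an outcome that does not decrease this function. The error bound holds for every outcome and is unaffected. If the signs come from (B2), the proof in Section 3.4 applies with $C_0\rho$ in place of $\beta$.

**3.3.2 Batches of requests.** Theorem 3.4 does not use the order of the entries of $a$. We may therefore concatenate many requests, each with its own attention vector of range at most $\Delta$, and make each request an initial cell. The rows of $M$ can then mix per-request and system-wide constraints. The bound $68\rho\Delta$ holds for all of them, whatever the size of the batch.

**3.3.3 Two variants.** Both are proved in Appendix D. The first needs neither $M$ nor a balancing algorithm.

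**PROPOSITION 3.7.** *If BALANCE is replaced by independent coins with means $q$, then $\mathbb E[Ra]=Pa$ and, for all $y\in\mathbb R^n$,*

$$\mathbb E\exp\big(y^\top(Ra-Pa)\big)\le\exp\big(\Delta^2\|y\|_2^2/2\big).$$

Thus the total exposure of any fixed group $G$ is concentrated at scale $\Delta\sqrt{|G|}$, even if the system does not know the group.

The second variant competes with the optimum of (1), which allows an arbitrarily small error.

**THEOREM 3.8.** *Suppose the data are rational, the entries of $M$ lie in $[-1,1]$, and $0<\epsilon<1$. For some function $f$, an algorithm using $f(m,\epsilon)\cdot\mathrm{poly}(\text{input length})$ real operations does one of the following. It correctly reports that (1) is infeasible, or it returns a ranking that misses each constraint by at most $\epsilon\Delta$ and scores at least as well as every feasible ranking.*

**3.3.4 Complexity analysis.** Section 3.4 shows that there are fewer than $n$ rounds, each with at most $n$ calls to ALIGN and $K$ further layers. An exchange costs $O(n+m)$ operations. A layer needs at most $K$ signings, and these are trivial for a single pair. The total is $O(n^2(n+m)\log n)$ operations and $O(n\log^2n)$ calls to a signing algorithm.

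If the exposure vector is a vertex of the feasible region, all but $2m$ items can be placed at once (Appendix B). After one sort, the remaining cost depends on $m$ alone.

### 3.4 Proof of Theorem 3.4

**Proof that every step is legal:** The amounts (6) keep $p_i$ and $p_j$ between their neighbouring multiples of $\eta_0$, so (4) holds. They also satisfy $s+s'\le\eta_0$. In either outcome, at least one of the two items reaches a multiple of $\eta_0$, and it is not aligned again in this round. Hence a round calls ALIGN at most $n$ times. By (3), a cell cannot contain exactly one item with a nonzero remainder. So all the $p_i$ in active cells end as multiples of $\eta_0$.

Now suppose they are all multiples of $\eta$, where $1/\eta$ is an even integer. In each active cell, the integers $p_i/\eta$ have the even sum $|T|/\eta$, so the odd ones can be paired. An odd multiple of $\eta$ in $[0,1]$ lies in $[\eta,1-\eta]$, which gives (4). The layer changes each odd multiple by $\pm\eta$ and so leaves only multiples of $2\eta$. After the layer with $\eta=1/2$, every $p_i$ is 0 or 1, and the new cells form a cell structure.

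**Proof that the algorithm terminates:** Each round increases the number of cells, so there are fewer than $n$ rounds. Active cells are split into cells of width at most $w/2$, and the other cells already have width at most $w/2$. The value of $w$ therefore at least halves from each round to the next, and

$$\sum_{\text{rounds}}w\le2\Delta.\tag{7}$$

At the end every cell has width zero. Hence $Ra$ equals the exposure vector of the final matrix.

**Proof that exposures are unbiased:** Conditional on the past, each layer has $\mathbb E\xi=q$. By (5), it changes the exposure vector by a random vector of mean zero. The number of layers is bounded, so $\mathbb E[Ra]$ is the initial vector $Pa$.

**Proof of the error bound:** In a round with largest width $w$, assign the *height* $h=\eta_0w$ to each ALIGN layer and $h=2\eta w$ to the layer with parameter $\eta$. By Lemma 3.3, every exchange in a layer of height $h$ has $d\le h$. The heights in one round sum to at most

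$$n\eta_0w+\big(1+\tfrac12+\tfrac14+\cdots\big)w\le2.1\,w.$$

By (7), the heights of all layers sum to at most $4.2\Delta$.

Since $U$ is convex and symmetric, the vectors $d(M_i-M_j)$ of a layer of height $h$ lie in $2hU$. There are at most $\lfloor n/2\rfloor$ of them. By (5) and Lemma 3.6, the layer changes $MPa$ by a vector of norm at most $2.1\,h\beta$. The triangle inequality gives

$$\|M(Ra-Pa)\|\le2.1\cdot4.2\,\beta\Delta\le9\beta\Delta.\qquad\square$$

## 4 WORST-CASE EVALUATION

We now examine how the best possible error depends on the norm, on the attention profile, and on the sharing of attention.

### 4.1 Impact of the norm

**PROPOSITION 4.1.** *For every norm, every $U$ and every $n\ge2$, there are an attention vector of range $\Delta$, a matrix $M$ with columns in $U$, and a doubly stochastic $P$ such that every ranking has $\|M(Ra-Pa)\|\ge\beta\Delta/2$.*

PROOF. Let $k=\lfloor n/2\rfloor$, and let $v_1,\dots,v_k$ attain $\beta_k$. Use these vectors as the first $k$ columns of $M$, and set the other columns to zero. Give attention $\Delta$ to the first $k$ slots and 0 to the rest. Let $P$ spread the first $2k$ items uniformly over the first $2k$ slots, so that each has exposure $\Delta/2$. The error of any ranking is then $\frac\Delta2\sum_l\sigma_lv_l$ for some signs $\sigma$. $\square$

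A Hadamard matrix $A$ of order $k$ has $\|Az\|_2=\sqrt k\,\|z\|_2$, and therefore

$$\|Az\|_\infty\ge\|z\|_2.\tag{8}$$

Using its columns in this construction shows that the order $\Delta\sqrt t$ cannot be improved. The bound $68\rho\Delta$ is even tight up to a constant for every attention vector, since $M=I$ and uniform $P$ force an error of at least $\Delta/2$.

There is also a computational limit. For set systems with $O(k)$ sets on $k$ points, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt k)$ [6]. Use the columns of their incidence matrices in the construction, with the equality constraints $MRa=MPa$. Every sign pattern arises from some ranking. It follows that achieving error $o(\Delta\sqrt m)$ is NP-hard even when (1) is feasible.

### 4.2 Impact of the attention profile

Let $G(a,m)$ be the supremum of $\min_R\|M(Ra-Pa)\|_\infty$ over all $M\in[-1,1]^{m\times n}$ and all doubly stochastic $P$.

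**THEOREM 4.2.** *Suppose that $8\le m<n$ and that the gaps $g_j=a_j-a_{j+1}$ are nonincreasing. For an absolute constant $C$,*

$$\frac{m^{3/2}g_m}{80}\ \le\ G(a,m)\ \le\ C\sum_{k=1}^m(a_k-a_{m+1})\sqrt{\frac{\ln(em/k)}{k}}.$$

*The upper bound is achieved by every outcome of a lottery with $\mathbb E[Ra]=Pa$.*

PROOF. See Appendix C. $\square$

The two bounds have the same order for the following profiles.

| Attention profile | $a_j$ | $G(a,m)$ |
|---|---|---|
| Discounted cumulative gain (DCG) | $1/\log_2(j+1)$ | $\Theta(\sqrt m/\log^2m)$ |
| Power law, fixed $0<\zeta<1/2$ | $j^{-\zeta}$ | $\Theta(m^{1/2-\zeta})$ |
| Linear | $1-j/n$ | $\Theta(m^{3/2}/n)$ |

### 4.3 Impact of a second attention model

The model of [20] lets different metrics use different attention vectors. Theorem 3.4 does not extend to it.

**PROPOSITION 4.3.** *For every $n\ge3$ there are nonincreasing $a,b\in[0,1]^n$, a doubly stochastic $P$, and a single row $M\in[-1,1]^{1\times n}$ with the following property. Every lottery with $\mathbb E[Ra]=Pa$ and $\mathbb E[Rb]=Pb$ has $|M(Ra-Pa)|\ge(n-1)/4$ with probability one.*

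PROOF. Label the slots by $y=1,\dots,n$, not in rank order. Set $a(1)=a(n)=0$. For the other labels, set $a(y)=1$ if $y$ is even and $a(y)=1/2$ if $y$ is odd. Let $b(y)=\frac45\big(a(y)+\frac y{4n}\big)$. Ordering the slots by decreasing $b$ makes both vectors nonincreasing.

Let the ranking $S_0$ place item $i$ at label $i$, and let $S_1$ place it at label $i+1$, cyclically. Put $P=(S_0+S_1)/2$. Consider a lottery as in the statement, and let $Y_i$ be the label that item $i$ receives.

The label is a linear combination of $a$ and $b$. Hence $\mathbb EY_i=i+\frac12$ for $i<n$, and $\mathbb EY_n=(n+1)/2$. Item $n$ has zero expected exposure under $a$, so $Y_n$ is uniform on $\{1,n\}$. Now consider

$$Q=\sum_{i<n}(Y_i-i)(Y_i-i-1),$$

whose terms are nonnegative. Since $\sum_{i\le n}Y_i^2$ is constant, $\mathbb EQ$ is determined by the means of the $Y_i$ and the law of $Y_n$. It therefore equals its value for the even mixture of $S_0$ and $S_1$, which is zero.

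So $Y_i\in\{i,i+1\}$ for all $i<n$, almost surely. The only rankings with this property and $Y_n\in\{1,n\}$ are $S_0$ and $S_1$.

Let $M_i$ be the sign of $a(i+1)-a(i)$ for $i<n$, and let $M_n=0$. Both rankings then have absolute error $\frac12\sum_{i<n}|a(i+1)-a(i)|\ge(n-1)/4$. $\square$

The proposition applies in particular to every lottery with $\mathbb ER=P$. This is why Lemma 3.3 has to alter the position probabilities.

## 5 CONCLUSION

With shared attention, the worst-case error of replacing a lottery by one ranking is, up to a constant factor, a vector balancing constant times the range of the attention scores. For sparse constraints with bounded coefficients, it does not grow with the number of items, constraints or requests.

Our results are theoretical, and we have not optimized the constants. For the ten or so constraints considered in [23], the bound $68\Delta\sqrt m$ does not improve on the elementary $2m\Delta$. The gain appears with many constraints and with batches of requests. We leave open whether a bound independent of $n$ and $m$ holds for several monotone attention vectors when exact expectations are not required.

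## REFERENCES

[1] A. Ageev and M. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 307–328.

[2] N. Bansal and V. Nagarajan. 2016. Approximation-friendly discrepancy rounding. In *IPCO*.

[3] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. 2026. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

[4] A. J. Biega, K. P. Gummadi, and G. Weikum. 2018. Equity of attention: Amortizing individual fairness in rankings. In *SIGIR*.

[5] L. E. Celis, D. Straszak, and N. K. Vishnoi. 2018. Ranking with fairness constraints. In *ICALP*.

[6] M. Charikar, A. Newman, and A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. In *SODA*.

[7] N. R. Devanur and S. Gopi. 2024. Ranking with multiple objectives. arXiv:2410.12139.

[8] B. Doerr. 2006. Generating randomized roundings with cardinality constraints and derandomizations. In *STACS*.

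[9] B. Doerr and A. Srivastav. 2003. Multicolour discrepancies. *Combin. Probab. Comput.* 12, 365–399.

[10] E. Ercan. 2026. Vector balancing in convex order. arXiv:2609.38228.

[11] S. Gorantla, A. Deshpande, and A. Louis. 2022. Sampling ex-post group-fair rankings. arXiv:2203.00887.

[12] S. Guo, E. X. Fang, and J. Lu. 2026. Vector balancing via directional total variation. arXiv:2609.11189.

[13] S. Guo, E. X. Fang, and J. Lu. 2026. Vector balancing in polynomial time. arXiv:2609.23540.

[14] S. R. Karingula and S. Lovett. 2026. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

[15] T. Kletti, J.-M. Renders, and P. Loiseau. 2022. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *WSDM*.

[16] H. W. Lenstra, Jr. 1983. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 538–548.

[17] L. Lovász, J. Spencer, and K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 151–160.

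[18] A. W. Marshall, I. Olkin, and B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications* (2nd ed.). Springer.

[19] A. Mehrotra and N. K. Vishnoi. 2022. Fair ranking with noisy protected attributes. arXiv:2211.17067.

[20] A. Singh and T. Joachims. 2018. Fairness of exposure in rankings. In *KDD*.

[21] J. Spencer. 1985. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 679–706.

[22] A. Srinivasan. 2001. Distributions on level-sets with applications to approximation algorithms. In *FOCS*.

[23] A. Zhernov, K. Dvijotham, I. Lobov, D. A. Calian, M. Gong, N. Chandrashekar, and T. A. Mann. 2020. The NodeHopper: Enabling low latency ranking with constraints via a fast dual solver. In *KDD*.

## Appendices

## A BALANCE SUBROUTINE

We prove Lemma 3.6. First round each $q_l$ to a neighbouring multiple of $\eta_0$, with probabilities that preserve its mean. This contributes an error of norm at most $k\eta_0\lambda\beta_1\le0.05\,\lambda\beta_k$.

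Then take $b=K,K-1,\dots,1$ in turn. At stage $b$, all coordinates are multiples of $2^{-b}$. Let $S$ be the set of coordinates that are odd multiples, and choose signs with

$$\Big\|\sum_{l\in S}\sigma_lv_l\Big\|\le\lambda\beta_k.$$

With probability $1/2$, reverse all these signs. Then add $2^{-b}\sigma_l$ to each coordinate $l\in S$.

This step has mean zero, stays in $[0,1]^k$, and leaves only multiples of $2^{1-b}$. Its error is at most $2^{-b}\lambda\beta_k$. After the last stage, the point lies in $\{0,1\}^k$ and the total error is at most $1.05\,\lambda\beta_k$. $\square$

## B CELLS OF A BASIC SOLUTION

Let $\Pi$ be the polytope of all vectors $Pa$ with $P$ doubly stochastic. By the Hardy–Littlewood–Pólya theorem [18, Chapter 2], $x\in\Pi$ exactly when, for each $k$, the $k$ largest entries of $x$ sum to at most $a_1+\dots+a_k$, with equality for $k=n$. A matrix $P$ with $Pa=x$ can then be built from at most $n-1$ two-item averaging steps.

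**LEMMA B.1.** *If $x$ is a vertex of $\{y\in\Pi:My=Mx\}$, then $x=Pa$ for some $P$ with a cell structure whose slot sets $J$ are intervals satisfying $\sum_J(|J|-1)\le m$.*

PROOF. Relabel the items so that $x$ is nonincreasing. Cut the list after every $k$ with $x_1+\dots+x_k=a_1+\dots+a_k$. On each resulting interval $J$, the vectors $x_J$ and $a_J$ satisfy the criterion above, with strict inequality for every proper partial sum. This gives a block-diagonal $P$.

By strictness, every sufficiently small perturbation with zero sum on each interval stays in $\Pi$. Such perturbations span a space of dimension $\sum_J(|J|-1)$. If this dimension exceeded $m$, the space would contain a nonzero $z$ with $Mz=0$, and $x$ would not be a vertex. $\square$

The cells with more than one item thus contain at most $2m$ items in total. The lemma applies to every vertex of the feasible region of (2), viewed as an LP in $x=Pa$.

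## C PROOF OF THEOREM 4.2

**Upper bound.** The vector $Pa$ is a convex combination of vertices of $\{y\in\Pi:My=MPa\}$. It suffices to round each vertex, so we start Algorithm 1 from the cells of Lemma B.1. Every layer then has at most $m$ pairs.

Put $z_k=a_k-a_{m+1}$, and let $Z(u)$ be the number of $k\le m$ with $z_k>u$. List, from the top, the gaps that lie inside the initial cells. There are at most $m$ of them, and the $k$-th is at most $g_k$. The slot just above the $k$-th listed gap therefore exceeds the minimum of its initial cell by at most $g_k+\dots+g_m=z_k$. All other slots attain the minimum of their cell. Hence, for $u>0$, at most $Z(u)$ slots exceed the minimum of their initial cell by more than $u$.

Consider a round with largest width $w$, and let $\kappa$ be the total number of high slots in active cells. Each of them exceeds the minimum of its current cell, and hence of its initial cell, by more than $w/4$. So $1\le\kappa\le Z(w/4)$. Each paired item in the layer with parameter $\eta$ has $p_i\ge\eta$. By (3), this layer has $k\le\min(m,\kappa/(2\eta))$ pairs.

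Let $\phi(k)=\sqrt{k\ln(em/k)}$ and $\phi(0)=0$. On $[1,m]$, the function $\phi$ is increasing and $\phi(k)/\sqrt k$ is decreasing. It follows that $\phi(k)\le\phi(\kappa)/\sqrt{2\eta}$. By (B3) and Lemma 3.6, the layer contributes an error of $O(\sqrt\eta\,w\,\phi(\kappa))$. The ALIGN layers contribute $O(w)$ in total. Summing over $\eta$, the round contributes $O\big(w\,\phi(Z(w/4))\big)$.

The intervals $(w/8,w/4]$ of different rounds are disjoint, and $Z$ is nonincreasing. The total error is therefore at most a constant times

$$\int_0^\infty\phi(Z(u))\,du=\sum_{k=1}^mz_k\big(\phi(k)-\phi(k-1)\big)\le\sum_{k=1}^mz_k\frac{\phi(k)}k.$$

The last inequality holds because $\phi(k)/k$ is decreasing.

**Lower bound.** We may assume $g=g_m>0$. Let $N$ be the power of two with $m/4<N\le m/2$, so that $N\ge4$. Place a Hadamard matrix of order $N$ in the top left corner of $M$, with zeros elsewhere. Let $P$ spread the first $N$ items uniformly over the first $N$ slots. These items then have a common exposure $\tau\ge a_N$.

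Slots $j\ge2N$ have attention at most $\tau-Ng$. The first $2N$ attention values are at least $g$ apart. Hence at most $N/4$ slots have attention at distance less than $Ng/8$ from $\tau$. In any ranking, at least $3N/4$ of the first $N$ items deviate from $\tau$ by at least $Ng/8$. By (8), the error is at least

$$\sqrt{3N/4}\cdot\frac{Ng}8\ \ge\ \frac{N^{3/2}g}{10}\ \ge\ \frac{m^{3/2}g}{80}.\qquad\square$$

**The three profiles.** In the order of the table, $g_m$ is $\Theta(1/(m\log^2m))$, $\Theta(m^{-1-\zeta})$ and $1/n$. This gives the lower bounds.

For the upper bounds, comparison with an integral gives

$$\sum_{k\le m}k^{-u}\ln^v(em/k)=O(m^{1-u})\qquad\text{for fixed }0\le u<1,\ v\ge0.$$

For the power law, use $z_k\le k^{-\zeta}$. For linear attention, use $z_k\le m/n$. For DCG, we have $z_k=O(\ln(em/k)/\log^2m)$ when $k\ge\sqrt m$, and the terms with $k<\sqrt m$ sum to $O(m^{1/4}\sqrt{\log m})$.

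## D PROOFS FOR THE TWO VARIANTS

Both proofs use the fact that the splitting of the slots, and hence the sequence of widths $w$, does not depend on the outcomes of the exchanges.

**Proof of Proposition 3.7.** Unbiasedness follows as in Section 3.4. Pad each round with empty layers so that it has exactly $n$ ALIGN layers. The sequence of heights is then deterministic.

By Hoeffding's lemma, the increment of $y^\top Pa$ in a layer of height $h$ has conditional exponential moment at most

$$\exp\Big(\sum_{\text{pairs}}h^2(y_i-y_j)^2/8\Big)\le\exp\big(h^2\|y\|_2^2/4\big).$$

The squared heights in a round sum to at most $(\frac43+\frac1{100})w^2$, and the values $w^2$ sum to at most $\frac43\Delta^2$. All squared heights therefore sum to at most $2\Delta^2$. Multiplying the conditional bounds proves the claim. $\square$

**Proof of Theorem 3.8.** Assume $\Delta>0$, since otherwise all rankings have the same exposures. Choose a rational $\delta>0$, depending only on $m$ and $\epsilon$, with $\delta\le\epsilon/(14C_0\sqrt m)$. Partition $[-1,1]^m$ into $\lceil2/\delta\rceil^m$ boxes of side at most $\delta$. The *type* of item $i$ is the box containing $M_i$.

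Call a round *coarse* if $w>\delta\Delta$. Call the slot sets present after the last coarse round *buckets*. A set that is split in a coarse round has width greater than $\delta\Delta/2$, and each split at least halves the width. So there are at most $4/\delta$ buckets.

Add to (2) the requirement that each type place an integer total mass in each bucket. Every feasible ranking satisfies this requirement. The number of integer variables depends only on $m$ and $\epsilon$, so the mixed integer program can be solved in time $f(m,\epsilon)\cdot\mathrm{poly}(\text{input length})$ [16]. If it is infeasible, so is (1).

Otherwise, round an optimal $P$ as in Section 3.3.1, pairing only items of the same type during the coarse rounds. Such exchanges preserve the mass of each type in each bucket. In a coarse round, every set $T$ is a union of buckets, so the $p_i$ of each type in each active cell have an integer sum. The legality argument of Section 3.4 therefore applies within each type.

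In coarse layers, the balanced vectors have Euclidean norm at most $h\delta\sqrt m$, and the heights sum to at most $4.2\Delta$. In the remaining layers, the norms are at most $2h\sqrt m$, and the heights sum to at most $4.2\delta\Delta$. By Lemma 3.6 with the signs of (B2), the total error is at most

$$1.05\,C_0\,(4.2+8.4)\,\delta\sqrt m\,\Delta\le\epsilon\Delta.$$

The objective never decreases, so it ends at least as high as that of every feasible ranking. $\square$
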